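# A short proof of uniform consistency of the local-time estimator for piecewise-deterministic Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a stationary ergodic piecewise-deterministic Markov process on the line with downward jumps, a finite mean jump rate, and a continuous drift bounded below by a positive constant. Fujii (2013) proved that its local-time estimator converges to the stationary density, uniformly on the line, in probability. We give a shorter proof under the same assumptions, and obtain almost sure convergence. The crossing count is, up to an error of at most one, the difference of two monotone functions of the level, so the ergodic theorem and monotonicity suffice. For continuous jump characteristics, we also give an elementary proof that Fujii's estimators of the jump intensity and the jump size distribution are uniformly consistent on bounded sets of states where the limiting denominators are bounded away from zero.

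*Keywords:* Piecewise-deterministic Markov process; level crossing; local time; stationary density; Glivenko–Cantelli theorem

2020 Mathematics Subject Classification: Primary 62G20; Secondary 60J55

## 1. Introduction

The piecewise-deterministic Markov process (PDMP) studied here climbs at speed $\mu$ and falls by jumps, which occur with intensity $\lambda$ and have size distribution $J$. We assume that it is stationary and ergodic, with density $f$ and a finite mean jump rate, and that $\mu$ is continuous with $\inf\mu>0$. By the Rice formula of Borovkov and Last (2008), the process passes continuously through the level $x$ at mean rate $\mu(x)f(x)$. Dividing the observed rate by $\mu(x)$ gives the local-time estimator (LTE) of $f(x)$.

The main theorem of Fujii (2013), his Theorem 1, states that the LTE converges to $f$ in probability, uniformly on $\mathbb R$. That paper extends work of Fujii and Nishiyama (2012) on the stress release process. The proof writes the crossing count as a stochastic integral and splits it into a compensator and a martingale. The integrands are covered by brackets obtained from an entropy theorem of van der Vaart and Wellner (1996). The two parts are then bounded separately, one by ergodicity and the other by Doob's inequality. We know of no other proof in this generality.

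Our proof splits the count differently. Up to an error of at most one, the number of visits to $x$ is the number of jumps that *end* in $(-\infty,x]$ minus the number that *start* there. Both numbers are monotone in $x$, so their pointwise laws of large numbers become uniform. No stochastic integral, martingale inequality, or entropy bound is needed, and the convergence is almost sure.

The ingredients are classical. Balancing upcrossings against downcrossings is the level crossing method of Brill and Posner (1977), also used by Borovkov and Last (2008), and our Lemma 1 is essentially a rearrangement of formula (8) of Fujii (2013). Azaïs and Denis (2025, Remark 1.1) express Fujii's count as the number of inter-jump segments that cover $x$, a statistic that also appears in Krell and Schmisser (2021). Writing such a covering count as a difference of empirical distribution functions is standard for truncated data; see Woodroofe (1985). The passage from pointwise to uniform convergence is the Glivenko–Cantelli argument, which Tucker (1959) applied to stationary sequences. Our contribution is to observe that these ingredients are enough, and we write out each step.

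The proof of the main theorem consists of Section 3 and the beginning of Section 4. The rest of Section 4 treats Fujii's kernel estimators of $\lambda$ and $J$ under his continuity and bandwidth assumptions. There a sum of variances replaces his use of the martingale weak convergence theorem of Nishiyama (2000). The result for $J$ is proved on bounded sets of states, a restriction that cannot be dropped (Remark 3).

## 2. Model and assumptions

We work in the setting of Fujii (2013). The process is right continuous and satisfies

$$
X_t=X_0+\int_0^t\mu(X_s)\,\mathrm ds-\sum_{n=1}^{N_t}Z_n,\qquad t\ge0. \tag{1}
$$

The jumps occur at finite times $0<T_1<T_2<\cdots$ and have sizes $Z_n>0$. We write $N_t$ for the number of jumps in $(0,t]$ and put $T_0=0$. The drift $\mu$ is continuous with $\inf\mu>0$, and $\lambda$ is measurable and locally bounded. The marked point process $(T_n,Z_n)$ has compensator $J(X_{t-},\mathrm dz)\lambda(X_{t-})\,\mathrm dt$ in the filtration $(\mathcal F_t)$ of $X$.

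Throughout, $X$ is stationary and ergodic, $X_0$ has density $f$, and

$$
\bar\lambda:=\int_{\mathbb R}\lambda(u)f(u)\,\mathrm du<\infty .
$$

The definition of the compensator and stationarity give, for Borel $\varphi\ge0$,

$$
\mathbb E\sum_{n=1}^{N_T}\varphi(X_{T_n-},Z_n)=T\int_{\mathbb R}\int_0^\infty\varphi(u,z)\,J(u,\mathrm dz)\,\lambda(u)f(u)\,\mathrm du. \tag{2}
$$

In particular, $\mathbb EN_T=\bar\lambda T$ and $\bar\lambda>0$.

Ergodicity means that shift-invariant sets of paths have probability 0 or 1. We use it through Birkhoff's theorem (Kallenberg (2002, Chapter 10)): if $\psi$ is a measurable functional of the path with $\mathbb E|\psi(X)|<\infty$, then

$$
\frac1T\int_0^T\psi(X_{t+\cdot})\,\mathrm dt\to\mathbb E\psi(X)\quad\text{almost surely (a.s.).} \tag{3}
$$

Unless otherwise indicated, limits are taken as $T\to\infty$.

**Remark 1.** Ergodicity of a Markov process is sometimes defined by requiring only that $T^{-1}\int_0^Tp(X_t)\,\mathrm dt\to\int pf$ in probability for bounded Borel $p$. This is equivalent. Indeed, let $A$ be a shift-invariant set and put $p(x)=\mathbb P(X\in A\mid X_0=x)$. Then $p(X_t)=\mathbb P(X\in A\mid\mathcal F_t)\to\mathbf 1_{\{X\in A\}}$ in $L^1$ as $t\to\infty$. The time averages have the same limit, which must therefore be a.s. constant.

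## 3. Local time of the PDMP

**Definition 1.** The local time and the LTE are

$$
\Lambda_T(x)=\frac{\#\{t\in[0,T]:X_t=x\}}{\mu(x)},\qquad f_T^\circ(x)=\frac{\Lambda_T(x)}T .
$$

We record the positions just after and just before the jumps in the functions

$$
F_T^+(x)=\frac1T\sum_{n=1}^{N_T}\mathbf 1_{\{X_{T_n}\le x\}},\qquad F_T^-(x)=\frac1T\sum_{n=1}^{N_T}\mathbf 1_{\{X_{T_n-}\le x\}} .
$$

By (2), the means $F^\pm(x)=\mathbb EF_T^\pm(x)$ do not depend on $T$. Each is the distribution function of a measure of total mass $\bar\lambda$.

**Lemma 1.** *For every $x\in\mathbb R$ and $T>0$,*

$$
\mu(x)f_T^\circ(x)=F_T^+(x)-F_T^-(x)+\frac{\mathbf 1_{\{X_0\le x\}}-\mathbf 1_{\{X_T<x\}}}{T}. \tag{4}
$$

*Proof.* The path is continuous and strictly increasing between jumps. Hence the number of its visits to $x$ during $[T_{n-1},T_n)$ is $\mathbf 1_{\{X_{T_{n-1}}\le x\}}-\mathbf 1_{\{X_{T_n-}\le x\}}$. During the last interval $[T_{N_T},T]$, the number is $\mathbf 1_{\{X_{T_{N_T}}\le x\}}-\mathbf 1_{\{X_T<x\}}$. Add these counts and divide by $T$. ∎

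A statement about every $x$ requires a specific version of the density, which we now identify. Substituting $x=X_t$, $\mathrm dx=\mu(X_t)\,\mathrm dt$ on each of the intervals above gives

$$
\int_0^T\varphi(X_t)\,\mathrm dt=\int_{\mathbb R}\varphi(x)\Lambda_T(x)\,\mathrm dx \tag{5}
$$

for Borel $\varphi\ge0$. Taking expectations shows that $\mathbb Ef_T^\circ=f$ almost everywhere. The last term of (4) has mean zero, because $X_0$ and $X_T$ have the same atomless law. Thus

$$
f(x)=\mathbb Ef_T^\circ(x)=\frac{F^+(x)-F^-(x)}{\mu(x)},\qquad x\in\mathbb R, \tag{6}
$$

defines the right-continuous version of the stationary density. This is the version in formula (10) of Fujii (2013), and we use it from now on.

## 4. Results

The following statement contains Theorem 1 of Fujii (2013). It requires no continuity of $f$, $\lambda$, or $J$.

**Theorem 1.** *Under the assumptions of Section 2,*

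$$
\sup_{x\in\mathbb R}|f_T^\circ(x)-f(x)|\to0\quad\text{a.s.}
$$

*Proof.* By (4) and (6),

$$
\mu(x)\,|f_T^\circ(x)-f(x)|\le|F_T^+(x)-F^+(x)|+|F_T^-(x)-F^-(x)|+\frac1T .
$$

Since $\inf\mu>0$, it suffices to show that $F_T^\pm\to F^\pm$ uniformly, a.s. Fix a sign and omit it from the notation.

Fix $x\in(-\infty,\infty]$ and consider the count $S(t)=tF_t(x)$. Its increment $S(t+1)-S(t)$ is a fixed nonnegative functional of the shifted path $X_{t+\cdot}$, with mean $F(x)\le\bar\lambda$. By (3),

$$
\frac1T\int_T^{T+1}S(t)\,\mathrm dt=\frac1T\int_0^1S(t)\,\mathrm dt+\frac1T\int_0^T\{S(t+1)-S(t)\}\,\mathrm dt\to F(x)\quad\text{a.s.}
$$

As $S$ is nondecreasing, $\int_{T-1}^TS\le S(T)\le\int_T^{T+1}S$, and so $F_T(x)\to F(x)$ a.s. Counting positions $<x$ instead of $\le x$ gives $F_T(x-)\to F(x-)$ a.s.

Now fix $k\ge1$. Put $x_0=-\infty$, $x_k=\infty$, and $x_j=\inf\{x:F(x)\ge j\bar\lambda/k\}$ for $0<j<k$. Then $F(x_j-)-F(x_{j-1})\le\bar\lambda/k$ for $1\le j\le k$. For $x_{j-1}\le x<x_j$, monotonicity yields

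$$
F_T(x_{j-1})-F(x_{j-1})-\frac{\bar\lambda}k\;\le\;F_T(x)-F(x)\;\le\;F_T(x_j-)-F(x_j-)+\frac{\bar\lambda}k ,
$$

where $F_T(x_0)=F(x_0)=0$. These bounds involve finitely many fixed points, so $\limsup_T\sup_x|F_T(x)-F(x)|\le\bar\lambda/k$ a.s. Let $k\to\infty$. ∎

**Remark 2.** The proof gives the weighted statement $\sup_x\mu(x)|f_T^\circ(x)-f(x)|\to0$ a.s. It uses (2) only to see that $\mathbb EF_T^\pm$ is finite and independent of $T$, which already follows from stationarity and $\mathbb EN_1<\infty$. Given these properties and (3), neither the Markov property nor the sign of the jumps matters.

We turn to the jump characteristics. Write $J(x,y)=J(x,[0,y])$ and $J(x,\infty)=1$. For the rest of the paper we add the following conditions, which are also in force in Theorems 2 and 3 of Fujii (2013).

**(C)** The functions $\lambda(x)$ and $J(x,y)$ are continuous on $\mathbb R$ and $\mathbb R\times[0,\infty)$, respectively. The kernel $K$ has compact support, integral 1, and finite total variation $V$ on $\mathbb R$. The bandwidth $b_T>0$ satisfies $b_T\to0$ and $Tb_T^2\to\infty$.

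For $y\in[0,\infty]$, put

$$
\tilde B_T(x,y)=\frac1{Tb_T}\sum_{n=1}^{N_T}K\Big(\frac{X_{T_n-}-x}{b_T}\Big)\mathbf 1_{\{Z_n\le y\}},\qquad\tilde A_T(x)=\tilde B_T(x,\infty).
$$

Fujii's estimators are

$$
\hat\lambda_T(x)=\frac{\tilde A_T(x)}{f_T^\circ(x)},\qquad\hat J_T(x,y)=\frac{\tilde B_T(x,y)}{\tilde A_T(x)},
$$

where we set a quotient equal to 0 if its denominator vanishes.

Under (C), the laws $J(u,\cdot)$ have no atoms, so (2) shows that $F^+$ and $F^-$ are continuous. By (6), $f$ is continuous and tends to 0 at $\pm\infty$. By Dini's theorem, $J(x,y)\to1$ locally uniformly in $x$ as $y\to\infty$. Hence

$$
g(x,y):=J(x,y)\lambda(x)f(x)
$$

is continuous on $\mathbb R\times[0,\infty]$.

To show that $\tilde B_T$ converges to $g$, we compare it with a histogram on a finer scale. This is a familiar device in density estimation; see, e.g. Devroye (1983). We also use the standard variance formula for a simple counting process $Y$ with $Y_0=0$ and continuous compensator $\tilde Y$ (Andersen *et al.* (1993, Section II.4)):

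$$
\mathbb E(Y_T-\tilde Y_T)^2=\mathbb EY_T\quad\text{whenever }\mathbb EY_T<\infty. \tag{7}
$$

**Lemma 2.** *Assume (C). For every compact interval $I$,*

$$
\sup_{x\in I,\ y\in[0,\infty]}|\tilde B_T(x,y)-g(x,y)|\xrightarrow{\mathbb P}0 .
$$

*Proof.* Put $h=b_T^{1/2}T^{-1/4}$, so that $h/b_T\to0$ and $Th^2\to\infty$. Divide the line into cells $D_j=[jh,(j+1)h)$, $j\in\mathbb Z$, and define the histogram

$$
g_T(u,y)=\frac1{Th}\,\#\{n\le N_T:X_{T_n-}\in D_j,\ Z_n\le y\},\qquad u\in D_j .
$$

Let $I'=I+[-1,1]$. We first show that

$$
\Delta_T:=\sup_{u\in I',\ y\in[0,\infty]}|g_T(u,y)-g(u,y)|\xrightarrow{\mathbb P}0. \tag{8}
$$

Fix $y$, and let $M_j$ be the count for cell $D_j$ minus its compensator $\int_0^T\mathbf 1_{\{X_t\in D_j\}}J(X_t,y)\lambda(X_t)\,\mathrm dt$. By (5),

$$
g_T(u,y)=\frac1h\int_{D_j}J(v,y)\lambda(v)f_T^\circ(v)\,\mathrm dv+\frac{M_j}{Th},\qquad u\in D_j .
$$

The first term tends a.s. to $g(u,y)$, uniformly on $I'$, by Theorem 1, the local boundedness of $\lambda$, and the continuity of $g$. For the second, (7) and the disjointness of the cells give

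$$
\mathbb E\sup_j\Big(\frac{M_j}{Th}\Big)^2\le\frac{\sum_j\mathbb EM_j^2}{T^2h^2}\le\frac{\mathbb EN_T}{T^2h^2}=\frac{\bar\lambda}{Th^2}\to0 .
$$

This settles each fixed $y$. Given $\eta>0$, choose $0=y_0<\dots<y_m=\infty$ with $g(u,y_i)-g(u,y_{i-1})\le\eta$ for all $u\in I'$ and all $i$. Both $g_T$ and $g$ are nondecreasing in $y$, so

$$
\Delta_T\le\eta+\max_i\sup_{u\in I'}|g_T(u,y_i)-g(u,y_i)| ,
$$

and (8) follows.

Next let $K_x(u)=b_T^{-1}K((u-x)/b_T)$ for $x\in I$. Take $T$ so large that every cell meeting the support of some $K_x$ lies in $I'$. In the sum defining $\tilde B_T(x,y)$, replace each $K_x(X_{T_n-})$ by the average of $K_x$ over the cell containing $X_{T_n-}$. The result is $\int K_x(u)g_T(u,y)\,\mathrm du$. The oscillations of $K_x$ over the cells sum to at most $V/b_T$, so

$$
\Big|\tilde B_T(x,y)-\int K_x(u)g_T(u,y)\,\mathrm du\Big|\le\frac{Vh}{b_T}\sup_{u\in I'}g_T(u,y)\le\frac{Vh}{b_T}\Big(\Delta_T+\sup_{I'}\lambda f\Big).
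$$

Since $\int K_x=1$, we also have

$$
\Big|\int K_x(u)g_T(u,y)\,\mathrm du-g(x,y)\Big|\le\|K\|_{L^1}\Big(\Delta_T+\sup_{u\in\operatorname{supp}K_x}|g(u,y)-g(x,y)|\Big).
$$

Both bounds tend to 0 in probability, uniformly in $(x,y)$, by (8) and the uniform continuity of $g$ on $I'\times[0,\infty]$. ∎

**Theorem 2.** *Assume (C). For $\varepsilon>0$ and $I_\varepsilon=\{x:f(x)\ge\varepsilon\}$,*

$$
\sup_{x\in I_\varepsilon}|\hat\lambda_T(x)-\lambda(x)|\xrightarrow{\mathbb P}0 .
$$

*Proof.* The set $I_\varepsilon$ is bounded, because $f$ tends to 0 at $\pm\infty$. By Theorem 1, $f_T^\circ\ge\varepsilon/2$ on $I_\varepsilon$ with probability tending to 1. In that case

$$
|\hat\lambda_T-\lambda|\le\frac2\varepsilon\big(|\tilde A_T-\lambda f|+\lambda|f_T^\circ-f|\big)\quad\text{on }I_\varepsilon .
$$

Apply Theorem 1 and Lemma 2 with $y=\infty$. ∎

**Theorem 3.** *Assume (C). For $\varepsilon>0$ and every bounded subset $H$ of $H_\varepsilon=\{x:\lambda(x)f(x)\ge\varepsilon\}$,*

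$$
\sup_{x\in H,\ y\ge0}|\hat J_T(x,y)-J(x,y)|\xrightarrow{\mathbb P}0 .
$$

*Proof.* By Lemma 2, $\tilde A_T\ge\varepsilon/2$ on $H$ with probability tending to 1. In that case, since $0\le J\le1$,

$$
|\hat J_T-J|\le\frac2\varepsilon\big(|\tilde B_T-g|+|\tilde A_T-\lambda f|\big)\quad\text{on }H\times[0,\infty).
$$

Apply Lemma 2 again. ∎

**Remark 3.** Theorem 3 of Fujii (2013) is stated with $H=H_\varepsilon$. This is covered above whenever $H_\varepsilon$ is bounded, for example when $\lambda$ is bounded. If $H_\varepsilon$ is unbounded, the conclusion cannot hold on all of it. Indeed, for each path and each $T$, both $\tilde A_T$ and $\tilde B_T$ vanish outside a bounded set of states. The quotient defining $\hat J_T$ is then $0/0$ at some points of $H_\varepsilon$, and with our convention the supremum is at least 1.
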